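\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cc}{\mathrm{cc}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Conditionally Tight Lower Bound\\ for the Regular Cover Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The regular cover problem asks whether a finite language is contained in the language of an acyclic regular grammar with at most $k$ productions. Hetzl and Shadman proved it NP-complete, even over two letters. For a language of total length $n$ over $\sigma\geq2$ letters, exhaustive search takes time $n^{O(\sqrt{\sigma n})}$. We give a matching reduction from satisfiability. It shows that the binary problem has no $n^{o(\sqrt n)}$-time algorithm unless, for every $\gamma<2$, satisfiability of CNF formulas with $v$ variables and $v^\gamma$ clauses of arbitrary width is decidable in time $2^{o(v)}$. For $\sigma=\lfloor n^\theta\rfloor$ with a fixed rational $0<\theta<1$, the same holds for time $n^{o(\sqrt{\sigma n})}$ and $\gamma<2/(1+\theta)$. The Exponential Time Hypothesis is not assumed.
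\end{abstract}

\section{Introduction}

Counting the productions needed to describe a finite language goes back to~\cite{Bucher}. In the variant considered here a grammar may overgenerate: the cover complexity of a finite language $L$ is the least number of productions of an acyclic regular grammar $G$ with $L\subseteq L(G)$. This measure arises from the correspondence between grammars and proofs with $\Pi_1$ cuts~\cite{Hetzl} and has been investigated in~\cite{EH,HW}. The associated decision problem, the \emph{regular cover problem}, was conjectured to be NP-complete in~\cite{EEH}.

Hetzl and Shadman~\cite{HS} proved the conjecture, using the rank of a set of words studied by N\'eraud~\cite{Neraud}. They give two reductions from vertex cover in graphs of maximum degree three. A graph with $m$ edges becomes a language of total length $\Theta(m)$ over $\Theta(m)$ letters, or a binary language of total length $\Theta(m^2\log m)$. So a binary instance of length $n$ accommodates $\Theta(\sqrt{n/\log n})$ Boolean choices and as many constraints. This raises the question of how much of the loss is unavoidable, and of what happens between the two alphabet sizes.

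In this paper we answer this question, under a hypothesis on satisfiability. An instance of length $n$ over $\sigma$ letters has certificates of $O(\sqrt{\sigma n}\log n)$ bits (Lemma~\ref{lem.upper}). We show that it can express that many Boolean variables. Fix $0<\delta<1$, and consider a CNF formula with $v$ variables and $m$ clauses of width at most $v^{\delta/8}$. For every $\sigma\geq2$ with $\sigma\max(m,v)\leq v^{2-\delta}$, Theorem~\ref{thm.main} turns it in polynomial time into an equivalent instance over $\sigma$ letters of length
\[
O\Bigl(\frac{v^2}{\sigma\log^2v}\Bigr).
\]
A binary instance of length $n$ thus accommodates $\Theta(\sqrt n\log n)$ variables and $n^{1-\delta}$ clauses. For $\sigma=n^\theta$ with $0<\theta<1$ the gain is polynomial: ignoring logarithms, the reductions of~\cite{HS} reach $n^{\max(\theta,1/2)}$ variables and ours reaches $n^{(1+\theta)/2}$. For all these alphabets, the exponent of exhaustive search is optimal up to a constant factor unless CNF formulas with $v^\gamma$ clauses can be decided in time $2^{o(v)}$ for every $\gamma<2/(1+\theta)$, where $\theta=0$ is the binary case (Corollary~\ref{cor.time}). We do not determine the complexity for unrestricted alphabets.

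Bounds of this kind have usually been based on the Exponential Time Hypothesis, see~\cite{IPZ}. A recent preprint~\cite{CJZ} gives a subexponential algorithm for exact cover, which is incompatible with that hypothesis; see also~\cite{Kundu}. We therefore state our main result as an unconditional reduction, and we start from formulas of unbounded width with polynomially more clauses than variables. We know of no $2^{o(v)}$-time algorithm for those. To conclude just that the power $1/2$ of $\sigma n$ is optimal, it suffices that 3-SAT with $m$ clauses cannot be decided in time $2^{O(m^{1-\zeta})}$ for any $\zeta>0$.

We use the encoding by repeated markers and the decoding map of~\cite{HS}; our marker format also occurs in~\cite{Bastan}. In~\cite{HS} a marker is repeated once for each available production, so that no derivation can cut all its copies. We repeat it far less often, and show by counting that cutting markers costs more productions than it saves. This count is related to the proof in~\cite{EH} that certain languages of repeated binary names are incompressible. Packing logarithmically many variables into one choice is a standard idea, see~\cite{LMS}. Here the choice is the target of a production.

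\section{Preliminaries}

The \emph{length} of a finite language is $\|L\|=\sum_{w\in L}|w|$. The \emph{collapse} of a word results from replacing each maximal run of equal letters by one letter. The \emph{width} of a clause is its number of literals. Logarithms are binary unless a base is shown.

\begin{definition}[Regular Cover Problem]
A \emph{regular grammar} has productions $X\to zY$ and $X\to z$, where $X,Y$ are nonterminals and the \emph{label} $z$ is a possibly empty terminal word. It is \emph{acyclic} if its nonterminals can be ordered so that $X$ precedes $Y$ in every production $X\to zY$. We write $\cc(L)$ for the least number of productions of an acyclic regular grammar $G$ that \emph{covers} $L$, meaning $L\subseteq L(G)$. The \emph{regular cover problem} is to decide, for an explicitly listed $L$ and a number $k$, whether $\cc(L)\leq k$.
\end{definition}

By an \emph{automaton} we mean a directed acyclic multigraph with an initial state, a final state, and a word on each edge. An acyclic regular grammar is an automaton with one edge per production: its states are the nonterminals and a final state, to which the productions $X\to z$ lead. Derivations are accepting paths. In particular, no derivation uses a production twice.

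\begin{lemma}\label{lem.upper}
Let $2\leq\sigma\leq n$ and let $L$ be a language over $\sigma$ letters with $\|L\|\leq n$. Then $\cc(L)\leq4\sqrt{\sigma n}$. On such languages the regular cover problem has certificates of $O(\sqrt{\sigma n}\log n)$ bits and is decidable in time $n^{O(\sqrt{\sigma n})}$.
\end{lemma}

\begin{proof}
Let $t=\lceil\sqrt{n/\sigma}\rceil$. A chain of $t$ nonterminals, each with one production per letter and one production $X\to\eps$, generates all words of length at most $t$. Give each longer word of $L$ its own production. The total is at most $(\sigma+1)t+n/t\leq4\sqrt{\sigma n}$. In a smallest cover every label is a factor of a word of $L$, so a production is described by $O(\log n)$ bits. Acyclicity and covering can be checked in polynomial time.
\end{proof}

\section{Expressing Satisfiability with Few Productions}

Fix a rational $0<\delta<1$. Implicit constants depend only on $\delta$, and $v$ is assumed sufficiently large. We are given $\sigma\geq2$ and a CNF formula $\Phi$ over $v$ variables, not all of which need occur, with $m$ clauses of width at most $v^{\delta/8}$. We assume $\sigma\max(m,v)\leq v^{2-\delta}$. Put
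\[
r=\Bigl\lceil\frac{\delta}{8}\log v\Bigr\rceil,\qquad D=2^r,\qquad q=\sigma D^5 .
\]
Then $v^{\delta/8}\leq D<2v^{\delta/8}$, and hence
\begin{equation}\label{eq.room}
\sigma(m+v)D^7r^3=o(v^2).
\end{equation}

\subsection{Grammar construction}

We first arrange that all clauses can be read in a common order.

\begin{lemma}\label{lem.parts}
In polynomial time, $\Phi$ can be turned into an equisatisfiable formula with $O(m+v)$ clauses whose variables are divided into $M=\Theta(D^2)$ possibly empty parts of size at most $\lceil v/D^2\rceil$, such that every clause has at most one literal from each part.
\end{lemma}

\begin{proof}
We may assume that no clause contains a variable twice. Let $d=\lceil16/\delta\rceil+3$. Color the variables independently and uniformly with $D^2$ colors. The expected number of pairs of a clause and a monochromatic set of $d$ of its variables is at most
\[
mD^dD^{-2(d-1)}\leq v^2D^{2-d}<1 .
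\]
As $d$ is constant, the method of conditional expectations finds a coloring without such a pair in polynomial time. Split the color classes into $2D^2$ possibly empty classes of size at most $\lceil v/D^2\rceil$. The parts are $d$ copies of each class. In each clause, replace the $i$-th variable from a class by its $i$-th copy. Finally add $2(d-1)v$ binary clauses that make consecutive copies of each variable equivalent.
\end{proof}

From now on $\Phi$ denotes the new formula. Let $s_0$ be the least power of two with $s_0qr\geq\lceil v/D^2\rceil$, and put $s=Ms_0$ and $h=2M$. By~\eqref{eq.room} we have $qr=o(v/D^2)$, so
\begin{equation}\label{eq.qs}
qs=\Theta(v/\log v).
\end{equation}
Let $J=\{0,1\}^{3r}$. We call its elements \emph{indices} and write $0$ for the zero string. Note that $|J|=D^3\geq100h$.

Our automata have the states $0,\dots,V$, where $V=3s(2D+2)-1$. State $0$ is initial and state $V$ is final. The states are divided into three consecutive \emph{layers}, and each layer into \emph{zones} $0,\dots,s-1$ of $2D+2$ consecutive states. The first state of a zone is its \emph{entry} and the last is its \emph{exit}. If the entry is $\alpha$, the \emph{cells} of the zone are the $D$ pairs $(\alpha+2y-1,\alpha+2y)$ with $1\leq y\leq D$. We identify the cells of a zone with the strings in $\{0,1\}^r$.

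Each part of $\Phi$ receives $s_0$ consecutive zones, the same in all layers. A \emph{slot} is a pair $(t,i)$ with $0\leq t<s$ and $1\leq i\leq q$, and it belongs to zone $t$. Distribute the variables of each part over the slots of its zones, at most $r$ per slot. A \emph{valuation} $\varphi$ selects, for every slot and every layer, a cell of the slot's zone in that layer. The bits of the cells selected in the middle layer form a truth assignment for $\Phi$.

\begin{definition}
For a valuation $\varphi$, the automaton $A_\varphi$ has the following edges.
\begin{enumerate}
\item For $1\leq\alpha\leq V$ and $j\in J$, an edge $g_{\alpha,j}$ from $\alpha-1$ to $\alpha$.
\item An edge $\#$ from the exit of each zone to the entry of the next zone of the same layer.
\item For $0\leq i\leq\log s_0$, in each layer and for each dyadic interval of zones $2^it,\dots,2^i(t+1)-1$, an edge $e_i$ from its first entry to its last exit.
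\item For $j\in J$, an edge $f_j$ along every cell.
\item Edges $u_\bot$, $u_{i,0}$, $u_{i,1}$ $(1\leq i\leq r)$ along every cell of layers $1$ and $3$. In layer $2$, an edge $u_{i,0}$ along the cells whose $i$-th bit is $0$, and an edge $u_{i,1}$ along the others.
\item For each slot $(t,i)$ and each layer, an edge $x_{t,i}$ from the entry of zone $t$ to the first state of the selected cell, and an edge $\bar x_{t,i}$ from its second state to the exit of zone $t$.
\item For each part, two edges labelled $\eps$, called \emph{jumps}. One leads from the first entry of the part in layer $1$ to its first entry in layer $2$. The other leads from its last exit in layer $2$ to its last exit in layer $3$.
\end{enumerate}
We call the letters in item 1 \emph{backbone letters}, those in items 2--5 \emph{auxiliary letters}, and those in item 6 \emph{slot letters}. Together they form the alphabet $\Gamma$.
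\end{definition}

The number $\nu(a)$ of edges labelled $a\in\Gamma$ does not depend on $\varphi$. Put $\nu(\tau)=\sum_{a\in\tau}\nu(a)$ for $\tau\subseteq\Gamma$, and $K=\nu(\Gamma)$. There are $h$ jumps, and their $2h$ endpoints are distinct. So $A_\varphi$ is an acyclic regular grammar with $K+h$ productions.

\subsection{Reduction}

We define a language $L_\Phi\subseteq\Gamma^+$ that consists of three kinds of words.

\emph{Test words.} Given a clause, choose a slot and a letter $u$ for every part. If the clause has a literal in the part, choose the slot of its variable and the letter $u_{i,0}$ or $u_{i,1}$ which says that the literal is true. Otherwise choose any slot of the part and $u_\bot$. If the slot is $(t,i')$, represent zone $t$ by the item $x_{t,i'}\,u\,\bar x_{t,i'}$. The other zones of the part split into $\log s_0$ dyadic intervals. Represent each of them by its letter $e_i$. The test word of the clause lists the items of all parts from left to right, separated by $\#$.

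\emph{Frame words.} For every $j\in J$ take the word $g_{1,j}\cdots g_{V,j}$ and, for every jump from $\alpha$ to $\beta$, the word $g_{1,j}\cdots g_{\alpha,j}\,g_{\beta+1,j}\cdots g_{V,j}$.

\emph{Witnesses.} Partition $\Gamma$ into the following \emph{teams}:
\begin{itemize}
\item for each $j\in J$, the sets $\{g_{\alpha,j}:\alpha\text{ odd}\}$ and $\{g_{\alpha,j}:\alpha\text{ even}\}$;
\item a singleton for each auxiliary letter;
\item for each $1\leq i\leq q$, the \emph{row} $\{x_{t,i},\bar x_{t,i}:0\leq t<s\}$.
\end{itemize}
The edges of a team $\tau$ span pairwise disjoint intervals of states. Consider the path from $0$ to $V$ that uses all of them and fills the gaps with steps from $\alpha-1$ to $\alpha$. We label these steps with \emph{fillers}: a letter $f_j$ between $x_{t,i}$ and $\bar x_{t,i}$, and a letter $g_{\alpha,j}$ everywhere else. It remains to choose the indices. Let $\kappa_\tau$ be the least power of two with $\kappa_\tau\geq100(\nu(\tau)+h)$. For each \emph{seed} $\xi\in\{0,1\}^{\log\kappa_\tau}$, cut the sequence $\xi\xi\xi\cdots$ into strings of $3r$ bits and use them, in order, as the indices of the fillers. The resulting word $w_{\tau,\xi}$ is a \emph{witness} of $\tau$. It does not depend on $\varphi$, and it contains each $a\in\tau$ exactly $\nu(a)$ times.

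No word of $L_\Phi$ has two equal adjacent letters. Let $Q$ be the number of teams.

\begin{lemma}\label{lem.size}
We have $q\leq Q=O(q)$, $K+h=\Theta(qs)$ and $\|L_\Phi\|=O(qs^2)$.
\end{lemma}

\begin{proof}
Recall that $h\leq2s$ and $V=O(sD)$. Each of the $q$ rows has $6s$ edges and $O(s)$ witnesses of length $O(s)$. There are $O(D^3)$ other teams, each with at most $V$ edges and $O(V)$ witnesses of length at most $V$. This gives the first two claims. The latter witnesses and the frame words have total length $O(D^3V^2)=O(qs^2)$. The test words have total length $O((m+v)D^2r)$. This is $O(qs^2)$ by~\eqref{eq.room}, since $qs^2=\Theta(v^2/(\sigma D^5r^2))$ by~\eqref{eq.qs}.
\end{proof}

The next lemma will show that productions with several letters are of little use for deriving witnesses. For $z\in\Gamma^*$, let $|z|_\tau$ be the number of occurrences of letters of $\tau$ in $z$. Let $\rho_\tau(z)$ be the fraction of seeds $\xi$ for which $z$ is a factor of $w_{\tau,\xi}$.

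\begin{lemma}\label{lem.spread}
If $|z|\geq2$, then $\rho_\tau(z)<1/(2h)$ for every team $\tau$, and
\[
\sum_\tau|z|_\tau\,\rho_\tau(z)\leq\frac18 .
\]
\end{lemma}

\begin{proof}
Suppose that $\rho_\tau(z)>0$, and let $y=|z|-|z|_\tau$ be the number of fillers in $z$. Letters of $\tau$ are not adjacent in its witnesses, so $y\geq1$ and $|z|_\tau\leq\min(y+1,\nu(\tau))$. The witnesses of $\tau$ differ only in their indices, and $z$ contains a backbone letter or a slot letter. Hence there are at most three positions at which $z$ can start. At each of them, $z$ prescribes $3ry$ consecutive bits of $\xi\xi\cdots$. Therefore
\[
\rho_\tau(z)\leq3\max\bigl(D^{-3y},1/\kappa_\tau\bigr).
\]
Since $D^3\geq100h\geq200$, this gives $\rho_\tau(z)\leq3/(100h)$ and $|z|_\tau\,\rho_\tau(z)\leq3/100$.

It remains to see that at most two teams contribute to the sum. If $z$ contains a slot letter, only its row can contribute. If $z$ contains an auxiliary letter $a$ but no slot letter, only $\{a\}$ can contribute, because a filler $f_j$ always stands between slot letters. If $z$ consists of backbone letters, only the teams of its first two letters can contribute.
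\end{proof}

\begin{lemma}\label{lem.complete}
Every $A_\varphi$ accepts all frame words and witnesses. It accepts the test word of a clause if and only if the truth assignment of $\varphi$ satisfies that clause.
\end{lemma}

\begin{proof}
The first claim holds by construction. If the clause has a true literal, read the items of its part in layer $2$, everything before them in layer $1$, and everything after them in layer $3$.

Conversely, consider an accepting path for a test word. It has no backbone edge, so it changes layers only by jumps, and these preserve the position within a layer. By induction, each item is read across exactly the zones that it represents. The path enters layer $2$ at the first entry of some part and cannot leave it before the last exit of that part. So it reads the item $x\,u\,\bar x$ of that part in layer $2$. Then the selected cell carries $u$, which means that the clause has a true literal in this part.
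\end{proof}

We need soundness in a form that survives the decoding in Section~\ref{sec.alphabet}.

\begin{definition}
An automaton over $\Gamma$ is \emph{tight} if it consists of $\nu(a)$ \emph{designated} edges labelled $a$ for each $a\in\Gamma$, and at most $h$ \emph{extra} edges with arbitrary labels. It \emph{weakly covers} $L$ if every word of $L$ is the collapse of an accepted word.
\end{definition}

\begin{lemma}\label{lem.sound}
If a tight automaton weakly covers $L_\Phi$, then $\Phi$ is satisfiable.
\end{lemma}

\begin{proof}
For $w\in L_\Phi$, a \emph{path for $w$} is an accepting path whose label collapses to $w$.

We first locate the extra edges. As $|J|>h$, there is an index $j$ such that no extra edge has a label in $\{g_{1,j},\dots,g_{V,j}\}^+$. Paths for the frame words of index $j$ use only $\eps$-edges and the unique designated edges $g_{\alpha,j}$. A path for $g_{1,j}\cdots g_{V,j}$ thus has the form
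\[
P_0\,g_{1,j}\,P_1\cdots g_{V,j}\,P_V,
\]
where the $P_\alpha$ are pairwise state-disjoint, possibly trivial, paths of $\eps$-edges. For a jump from $\alpha$ to $\beta$, its frame word yields a path of $\eps$-edges from $P_\alpha$ to $P_\beta$. This path has an edge that leaves the state set of $P_\alpha$ and an edge that enters the state set of $P_\beta$.

The $h$ leaving edges are distinct and lie in none of $P_0,\dots,P_V$. So they are all the extra edges, and every $P_\alpha$ is a single state, which we now call $\alpha$. Likewise the $h$ entering edges are all the extra edges. Hence each extra edge leads from the source of some jump to the target of some jump. No state is both a source and a target, so a path of $\eps$-edges has at most one edge. It follows that the extra edges are exactly the jumps. Since all their labels are empty, we could have chosen $j=0$, and we assume that we did. By acyclicity, every path between two of the states $0,\dots,V$ runs upwards.

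Next let $\tau$ be a singleton of an auxiliary letter or a row, and consider a path for its witness with the zero seed. This path contains the two backbone edges that join consecutive layers. Every jump passes over one of these edges, so the path contains no jump. Each $a\in\tau$ occurs $\nu(a)$ times in the witness and labels only $\nu(a)$ edges. So the path uses all edges labelled $a$, one for each occurrence.

If $\tau=\{a\}$, each occurrence of $a$ has a letter $g_{\alpha,0}$ or an end of the word on either side. This fixes both endpoints of its edge. Hence the auxiliary edges are those of the automata $A_\varphi$. If $\tau$ is a row, the same argument shows that each factor $x_{t,i}f_0\bar x_{t,i}$ is read from the entry to the exit of zone $t$, once in each layer. The edges $f_0$ are known by now, and no two of them are adjacent. So exactly one lies between $x_{t,i}$ and $\bar x_{t,i}$. As paths run upwards, it is a cell of this zone. These cells define a valuation $\varphi$.

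Apart from backbone edges, our automaton thus has the same edges as $A_\varphi$. A path for a test word is therefore a path of $A_\varphi$. For each auxiliary or slot letter, all its edges start in states of one parity and end in states of the other, while jumps preserve parity. So the label of the path has no equal adjacent letters and is the test word itself. By Lemma~\ref{lem.complete}, $\Phi$ is satisfiable.
\end{proof}

\section{The Lower Bound for a Prescribed Alphabet}\label{sec.alphabet}

We now write $L_\Phi$ over $\Sigma=\{0,\dots,\sigma-1\}$. The length of a codeword will be governed by the number of teams rather than the number of productions.

\subsection{Encoding}

Let $p=\lfloor\log_\sigma Q\rfloor\geq1$. Give every team a \emph{name} in $\Sigma^p$ such that each name is used at most $\lceil Q/\sigma^p\rceil\leq2Q/\sigma^p$ times. For $a\in\Gamma$, let $d_1\cdots d_{p'}$ be the name of its team followed by $\lceil\log_\sigma|\Gamma|\rceil$ digits that identify $a$. The \emph{marker} of $a$ is
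\[
\mu_a=110\,d_10\,d_20\cdots d_{p'}0,
\]
of length $\ell=2p'+3$. Define a morphism $c$ by
\[
c(a)=\mu_a^{\,2b+1},\qquad b=\Bigl\lceil\frac{400\,\ell Q}{\sigma p^2}\Bigr\rceil+2h .
\]
Since $|\Gamma|=O(v)$ and $Q\geq v^{5\delta/8}$, we have $\ell=O(p)$. Consequently
\begin{equation}\label{eq.code}
|c(a)|=O(Q/\sigma+h\log v)=O(q/\sigma).
\end{equation}

In a concatenation of markers, $11$ occurs only at the start of a marker. So every occurrence of a marker in it is one of the concatenated markers. For a factor $z$ of such a concatenation, let $\pi(z)\in\Gamma^*$ be the collapse of the sequence of letters whose markers occur in $z$.

Throughout this subsection, $G$ is an acyclic regular grammar covering $c(L_\Phi)$. Fix a derivation of each word and delete the unused productions. A production with label $z$ is \emph{blank}, \emph{pure} or \emph{mixed} if $|\pi(z)|$ is $0$, $1$ or at least $2$, respectively. Let $R$ be the number of blank productions.

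For $w\in L_\Phi$, the labels in the fixed derivation cut $c(w)$ into \emph{tokens}. As $w$ has no equal adjacent letters, $\pi(z)$ is a factor of $w$ for each token $z$. It consists of those occurrences of letters that have a marker inside $z$. An occurrence of a letter in $w$ is \emph{shattered} if none of its $2b+1$ markers lies inside a token.

\begin{lemma}\label{lem.shatter}
\begin{enumerate}[label=(\roman*)]
\item If some occurrence in a word of $L_\Phi$ is shattered, then $R\geq b$.
\item Choose a word $w_\tau\in L_\Phi$ for each team $\tau$. Let $S$ be the number of shattered occurrences of letters of $\tau$ in $w_\tau$, summed over all teams. Then $S\leq R/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the markers number $2,4,\dots,2b$ of a shattered occurrence its \emph{pieces}. A token that meets a piece contains neither the piece nor one of the two adjacent markers. Hence it is blank, it is shorter than $2\ell$, and it meets no other piece. This proves (i).

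For (ii) we count the $bS$ pieces of the occurrences in question. Number the blank productions $1,\dots,R$ according to the order of their left-hand sides, so that the numbers increase along every derivation. For a piece, let $y_1<\dots<y_t$ be the productions that supply its digits $d_1,\dots,d_p$; thus $1\leq t\leq p$. Different pieces of one team have disjoint intervals $[y_1,y_t]$. Put $\lambda=\sigma p/16$. A piece is \emph{long} if $y_t-y_1\geq\lambda$, and \emph{short} otherwise. Each team has at most $R/\lambda$ long pieces. As $\ell\geq2p$, the number of long pieces is at most
\[
\frac{16RQ}{\sigma p}\leq\frac{8\ell RQ}{\sigma p^2}.
\]

A short piece is determined by $y_1$ and its team. Fix $y_1$. The name $d_1\cdots d_p$ can be recovered from three pieces of data: the position of $d_1$ in the label of $y_1$; the set $\{y_2,\dots,y_t\}$; and, for each element of this set, whether its label starts with a digit or with a separating $0$. Indeed, read every second symbol of each label from the indicated position on, and keep the first $p$ symbols read. There are at most $2\ell$ choices for the position of $d_1$. Since $\sigma\geq2$, the number of choices for the remaining data is at most
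\[
\sum_{i=0}^{p-1}\binom{\lfloor\lambda\rfloor}{i}2^i
\leq\Bigl(\frac\sigma2\Bigr)^{p-1}\Bigl(1+\frac4\sigma\Bigr)^{\lambda}
\leq\Bigl(\frac\sigma2\Bigr)^{p-1}e^{p/4}
\leq\frac{2\sigma^{p-1}}{2^{p/2}}
\leq\frac{9\sigma^{p-1}}{p^2}.
\]
The last step uses that $p^22^{-p/2}\leq9/2$ for positive integers $p$. Each name belongs to at most $2Q/\sigma^p$ teams. So there are at most
\[
R\cdot2\ell\cdot\frac{9\sigma^{p-1}}{p^2}\cdot\frac{2Q}{\sigma^p}=\frac{36\,\ell RQ}{\sigma p^2}
\]
short pieces. Altogether $bS\leq44\,\ell RQ/(\sigma p^2)\leq bR/8$.
\end{proof}

\begin{lemma}\label{lem.decode}
If $G$ has at most $K+h$ productions, then replacing every label $z$ by $\pi(z)$ gives a tight automaton that weakly covers $L_\Phi$.
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_X$ be the images under $\pi$ of the labels of the mixed productions. Let $n_a$ be the number of pure productions with image $a$, and put
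\[
\Delta=\sum_{a\in\Gamma}\max(\nu(a)-n_a,0).
\]
There are at least $K-\Delta$ pure productions, so $R+X\leq\Delta+h$.

In a witness of $\tau$, count the occurrences of letters of $\tau$ that have a marker inside a mixed token. The average of this number over all seeds is at most $\sum_{i=1}^X|z_i|_\tau\,\rho_\tau(z_i)$. For each team, choose a witness $w_\tau$ that does not exceed the average. By Lemma~\ref{lem.spread}, the chosen witnesses have at most $X/8$ such occurrences in total.

Each $a\in\tau$ occurs $\nu(a)$ times in $w_\tau$. At most $n_a$ of these occurrences have a marker inside a pure token. The others have a marker inside a mixed token or are shattered. Lemma~\ref{lem.shatter}(ii) now gives $\Delta\leq(R+X)/8$, and therefore
\[
R+X\leq\tfrac87h<2h .
\]

As $b>2h$, Lemma~\ref{lem.shatter}(i) shows that no occurrence in any word of $L_\Phi$ is shattered. Hence the images of the tokens of $c(w)$ concatenate to a word with collapse $w$, and the new automaton weakly covers $L_\Phi$. Moreover, $\sum_i\rho_\tau(z_i)<1$ by Lemma~\ref{lem.spread}. So each team $\tau$ has a witness that is derived without mixed productions. In this witness, each occurrence of a letter $a\in\tau$ has its own pure production. Thus $n_a\geq\nu(a)$ for every $a$, and the automaton is tight.
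\end{proof}

\subsection{Reduction}

\begin{theorem}\label{thm.main}
For every rational $0<\delta<1$ there is a polynomial-time algorithm with the following property. Its input is a CNF formula $\Phi$ over $v$ variables with $m$ clauses of width at most $v^{\delta/8}$, together with an integer $\sigma\geq2$, where $v$ is sufficiently large and $\sigma\max(m,v)\leq v^{2-\delta}$. Its output is a language $L$ over $\sigma$ letters and a number $k$ with
\[
\|L\|=O\Bigl(\frac{v^2}{\sigma\log^2v}\Bigr),\qquad k=\Theta\Bigl(\frac{v}{\log v}\Bigr),
\]
such that $\Phi$ is satisfiable if and only if $\cc(L)\leq k$. The constants depend only on $\delta$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem.parts} and output $L=c(L_\Phi)$ and $k=K+h$. This takes polynomial time. Lemma~\ref{lem.size} and~\eqref{eq.code} give $\|L\|=O(q^2s^2/\sigma)$ and $k=\Theta(qs)$, so the bounds follow from~\eqref{eq.qs}.

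If $\Phi$ is satisfiable, some $A_\varphi$ covers $L_\Phi$ by Lemma~\ref{lem.complete}. Applying $c$ to its labels gives a cover of $L$ with $k$ productions. Conversely, if $\cc(L)\leq k$, then $\Phi$ is satisfiable by Lemmas~\ref{lem.decode} and~\ref{lem.sound}.
\end{proof}

By Lemma~\ref{lem.upper}, a reduction achieving $\|L\|=o(v^2/(\sigma\log^2v))$ would give these formulas certificates of satisfiability with $o(v)$ bits. The corresponding statement for algorithms is the following.

\begin{corollary}\label{cor.time}
Let $0\leq\theta<1$ be rational and $\sigma(n)=\max(2,\lfloor n^\theta\rfloor)$. Suppose that an algorithm decides the regular cover problem in time $T(n)$ on all languages of length at most $n$ over at most $\sigma(n)$ letters.
\begin{enumerate}[label=(\roman*)]
\item If $T(n)=n^{o(\sqrt{\sigma(n)n})}$, then for every $\gamma<2/(1+\theta)$, satisfiability of CNF formulas with $v$ variables and at most $v^\gamma$ clauses of arbitrary width is decidable in time $2^{o(v)}$.
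\item If $T(n)=2^{O((\sigma(n)n)^{1/2-\zeta})}$ for some $0<\zeta<1/2$, then 3-SAT with $m$ clauses is decidable in time $2^{O(m^{1-2\zeta})}$.
\end{enumerate}
\end{corollary}

\begin{proof}
We may assume $\gamma\geq1$, and for (ii) we take $\gamma=1$. Choose a rational $\delta>0$ with $\gamma+2\theta/(1+\theta)<2-\delta$. Let $C$ be the constant in the length bound of Theorem~\ref{thm.main}, and let $n$ be least with $\sigma(n)n\geq Cv^2/\log^2v$. Then
\[
\sqrt{\sigma(n)n}\,\log n=O(v),\qquad\sigma(n)=O\bigl(v^{2\theta/(1+\theta)}\bigr).
\]
For large $v$ the theorem applies with $\sigma=\sigma(n)$ and yields a language of length at most $n$. So formulas with at most $v^\gamma$ clauses of width at most $W=\lfloor v^{\delta/8}\rfloor$ can be decided in time $T(n)+v^{O(1)}$. Taking $v=3m$ proves (ii).

For (i), remove wide clauses by Schuler's branching~\cite{Schuler}. If a clause has more than $W$ distinct variables, either shorten it to $W$ literals on distinct variables, or set these literals to false. The formula is satisfiable if and only if one of the two results is. A branch has at most $v^\gamma$ steps of the first kind and at most $v/W$ of the second. Hence there are $2^{O((v/W)\log v)}=2^{o(v)}$ leaves, and each is decided in time $2^{o(v)}$.
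\end{proof}

The first bound of Lemma~\ref{lem.upper} is sharp without any hypothesis.

\begin{corollary}
Fix a rational $0<\theta<1$. For large $n$ and $2\leq\sigma\leq n^\theta$, the largest value of $\cc(L)$ among languages of length at most $n$ over $\sigma$ letters is $\Theta(\sqrt{\sigma n})$.
\end{corollary}

\begin{proof}
Let $\delta=(1-\theta)/(1+\theta)$ and $v=\lfloor\eta\sqrt{\sigma n}\log n\rfloor$ for a small constant $\eta>0$. For large $n$ we have $v\geq\sqrt{\sigma n}$, and hence $\sigma\leq v^{1-\delta}$. Apply Theorem~\ref{thm.main} to two contradictory unit clauses, regarded as a formula over $v$ variables. The language has length $O(\eta^2n)$, which is at most $n$ for suitable $\eta$. Its cover complexity exceeds $k=\Omega(\sqrt{\sigma n})$.
\end{proof}

Finally, the number of clauses in the theorem is nearly optimal over two letters. Dell and van Melkebeek~\cite{DvM} proved that, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no polynomial-time reduction maps 3-SAT instances with $t$ variables to instances of any problem with $O(t^{3-\zeta})$ bits, for any $\zeta>0$.

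\begin{corollary}
Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. Then for $\sigma=2$ the bound $v^{2-\delta}$ in Theorem~\ref{thm.main} cannot be replaced by $v^{2+\delta}$. Moreover, for no $\zeta>0$ is there a polynomial-time reduction from binary regular cover instances of length $n$ to instances of any problem with $O(n^{1-\zeta})$ bits.
\end{corollary}

\begin{proof}
A 3-CNF formula with $t$ variables has at most $8t^3$ distinct nonempty clauses. For the first claim, regard it as a formula over $v=\lceil(16t^3)^{1/(2+\delta)}\rceil$ variables. The stronger theorem would produce an instance with $O(t^{6/(2+\delta)})$ bits, and $6/(2+\delta)<3$.

For the second claim, let $0<\delta<\zeta<1$ and take $v=\lceil(16t^3)^{1/(2-\delta)}\rceil$. Theorem~\ref{thm.main} followed by the assumed reduction produces $O(t^{6(1-\zeta)/(2-\delta)})$ bits. Again the exponent is less than $3$.
\end{proof}

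\end{document}
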